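# The Exact Dimension-Free Lipschitz Limit of Constant-Gain Boundary Observers for Systems of Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimation is considered for linear conservation laws driven by an ODE on $\mathbb R^n$ with an $\ell$-Lipschitz vector field. The observer, due to Ferrante and Cristofaro, copies the plant and feeds the output error to the ODE through a constant gain. Let $\tau$ be the shortest transit time, and let $\ell_\star=e^{\lambda_1/2}\approx1.418$, where $\lambda_1$ is the first Dirichlet eigenvalue of the logarithmic Laplacian on $(0,1)$. If $\ell\tau<\ell_\star$, finitely many suitably chosen transport channels and one gain give global exponential convergence for all such vector fields. If $\ell\tau\ge\ell_\star(8n)^{1/n}$, a single smooth vector field defeats every choice of channels, sensors and gain. Thus $\ell_\star$ is the best constant valid in all dimensions. For designs that treat all coordinates alike, it is the exact threshold in each dimension $n\ge2$. For those designs, the least total gain needed to come within $\delta$ of the threshold is $\exp(\delta^{-1/2+o(1)})$.

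## I. Introduction

In many transport processes, a lumped device sets the inflow while the sensors sit at the outflow [2]. The state of the device must then be recovered from signals that have crossed the domain, possibly at several speeds. Castillo et al. [3] designed boundary observers for such cascades when the boundary dynamics are stable. Ferrante and Cristofaro [1] allowed unstable, Lipschitz nonlinear boundary dynamics and gave matrix inequalities that certify a constant observer gain. Unknown inputs are treated in [4]. These conditions are only sufficient, so their failure does not tell whether the analysis or the observer is at fault.

Related questions arise for ODEs with delayed outputs. Chains containing several copies of the plant handle arbitrary delays [5], [6], at the cost of a different observer structure. For known linear plants, Trinh et al. [7] recently showed that an additional, more delayed measurement can enlarge the admissible delay. In the setting of [1], slower characteristics provide such measurements. To our knowledge, it is not known how much they can help against a Lipschitz nonlinearity.

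In this paper we determine the largest product $\ell\tau$ that the observer of [1] tolerates in all dimensions, when the channels and sensors are as favorable as possible. It equals $\ell_\star\approx1.418$ (Theorems 1 and 2). By comparison, when only the Lipschitz constant is known, the inequalities of [1] are infeasible for $\ell\tau\ge0.27$, and a single speed cannot go beyond $\ell\tau=1$. The impossibility result allows the design to depend on the nonlinearity and assumes no form of Lyapunov functional. For designs that treat all coordinates alike, with $n\ge2$, Theorem 3 quantifies the cost of approaching the limit.

The closest earlier work in method concerns $H^\infty$ optimization by stable controllers. Passing to the logarithm of a zero-free transfer function is an idea of Ganesh and Pearson [8]. Gumussoy and Özbay [9] extended it to a class of delay systems and studied the effect of bounding the controller. Both works have finitely many interpolation conditions. A transport delay instead prescribes a kernel on a whole interval, and a static nonlinearity provides only real perturbations. These are the two difficulties addressed here.

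Section II sets up the problem. Sections III and IV contain the construction and its converse, and Section V estimates the cost. Section VI compares the results with [1] on an example.

### Notation

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and $\overline{\mathbb C}_+$ for its closure. The symbol $|\cdot|$ is the Euclidean or induced norm, and $\|\cdot\|$ is the $L^2$ norm. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$. Functions are extended by zero, and $\hat f$ is the Laplace transform of $f$. For real $p\in L^2(0,\infty)$, we set $p^c(\omega)=\int_0^\infty p(t)\cos\omega t\,dt$, in the $L^2$ sense. Integrals without limits are over $\mathbb R$. The letter $c$ denotes positive constants that may change from line to line.

## II. Problem Formulation and Outline of the Solution

For $t>0$ and $z\in(0,1)$, consider the plant
$$
\partial_tx+\Lambda\partial_zx=0,\quad x(t,0)=C\chi,\quad \dot\chi=F(\chi),\quad y=Mx(t,1),\tag{1}
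$$
and the observer
$$
\partial_t\tilde x+\Lambda\partial_z\tilde x=0,\quad \tilde x(t,0)=C\tilde\chi,\quad \dot{\tilde\chi}=F(\tilde\chi)+L\,(y-M\tilde x(t,1)).\tag{2}
$$
Here $\Lambda=\operatorname{diag}(1/\tau_1,\dots,1/\tau_{n_x})$ with $\tau_i>0$, and $F\colon\mathbb R^n\to\mathbb R^n$ is $\ell$-Lipschitz with $\ell>0$. In [1], $F$ is written as $A\chi+B\Psi(Z\chi)$. We take $\tau=\min_i\tau_i$ as the unit of time, so that from now on $\ell$ stands for $\ell\tau$.

A *design* is a real quadruple $(\Lambda,C,M,L)$ with $\min_i\tau_i=1$ and any number of channels and outputs. Put $\varepsilon=x-\tilde x$ and $\eta=\chi-\tilde\chi$. As in [1], a design *converges for $F$* if there are $\kappa,\lambda>0$ such that all solutions satisfy
$$
\|\varepsilon(t)\|+|\eta(t)|\le\kappa e^{-\lambda t}\big(\|\varepsilon(0)\|+|\eta(0)|\big).\tag{3}
$$

**Problem 1.** Let $\ell_n$ be the supremum of the $\ell$ such that every $\ell$-Lipschitz $F$ on $\mathbb R^n$ has a convergent design. Determine $\inf_n\ell_n$.

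In [1], the matrices $\Lambda,C,M$ are given data. Our negative results cover all such data, while our positive results construct particular ones.

### A. The characteristic matrix

Solutions with $L^2$ initial data are obtained along characteristics. The component $\varepsilon_i(t,z)$ equals $(C\eta(t-\tau_iz))_i$ if $t>\tau_iz$, and $\varepsilon_i(0,z-t/\tau_i)$ otherwise. Let $K_i$ be the $i$th column of $LM$ times the $i$th row of $C$. With $\eta=0$ for $t<0$, we get
$$
\dot\eta(t)=-\sum_iK_i\,\eta(t-\tau_i)+r(t)+\rho(t),\qquad \rho=F(\chi)-F(\chi-\eta),\tag{4}
$$
where $r$ is supported in $[0,\max_i\tau_i]$ and $\|r\|\le c\|\varepsilon(0)\|$. Define
$$
K(s)=\sum_iK_ie^{-s\tau_i},\qquad N(s)=sI+K(s).
$$
Note that $|K(s)|\le ce^{-\operatorname{Re}s}$ on $\overline{\mathbb C}_+$.

A design is *isotropic* if $K(s)=k(s)I$ for a scalar function $k(s)=\sum_{j=1}^mk_je^{-s\tau_j}$, written with distinct delays. Its *total gain* is $\sum_j|k_j|$.

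**Proposition 1.** *If $\inf_{\overline{\mathbb C}_+}\sigma_n(N(s))>\ell$, then the design converges for every $\ell$-Lipschitz $F$, with $\kappa,\lambda$ independent of $F$.*

*Proof.* The fundamental matrix $X$ of (4) has transform $N^{-1}$. It decays exponentially because $\det N$ has no zero in $\overline{\mathbb C}_+$ [13, Ch. 7]. Hence, for small $\lambda>0$, convolution with $e^{\lambda t}X(t)$ has $L^2$ gain at most $\theta/\ell$ for some $\theta<1$. Since $\eta=X\eta(0)+X*(r+\rho)$ and $|\rho|\le\ell|\eta|$,
$$
(1-\theta)\|e^{\lambda\cdot}\eta\|_{L^2(0,T)}\le c\big(\|\varepsilon(0)\|+|\eta(0)|\big)\qquad\text{for all }T.
$$
The same representation and the Cauchy–Schwarz inequality now bound $e^{\lambda t}|\eta(t)|$. The formula for $\varepsilon$ then gives (3). ∎

Call a design *$\ell$-admissible* if
$$
\det(N(s)-\Delta)\ne0\quad\text{for all }s\in\mathbb C_+\text{ and all }\Delta\in\mathbb R^{n\times n}\text{ with }|\Delta|\le\ell.\tag{5}
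$$

**Proposition 2.** *There is a smooth, bounded, $\ell$-Lipschitz field $F_{n,\ell}$ with the following property. For each design that is not $\ell$-admissible, the plant has an equilibrium at which the zero error is Lyapunov unstable.*

*Proof.* Let $(\Delta_j)$ be dense in the real ball $\{|\Delta|\le\ell\}$. Let $\Xi\colon\mathbb R^n\to\mathbb R^n$ be a smooth, radial, $1$-Lipschitz map with $\Xi(\chi)=\chi$ for $|\chi|\le1$ and $\Xi(\chi)=0$ for $|\chi|\ge4$. Choose points $\chi_j$ at mutual distances at least $10$, and set
$$
F_{n,\ell}(\chi)=\sum_j\Delta_j\,\Xi(\chi-\chi_j).
$$
The supports are disjoint, so $|DF_{n,\ell}|\le\ell$.

If (5) fails, Hurwitz's theorem gives $j$, $s\in\mathbb C_+$ and $v\ne0$ with $N(s)v=\Delta_jv$. Put the plant at its equilibrium $(C\chi_j,\chi_j)$. Then $\rho=\Delta_j\eta$ as long as $|\eta|\le1$. So every small multiple of the unbounded pair
$$
\eta=\operatorname{Re}(e^{st}v),\qquad\varepsilon=\operatorname{Re}(e^{st}e^{-s\Lambda^{-1}z}Cv)
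$$
solves the error equations until $|\eta|$ reaches $1$. ∎

### B. The constant $\ell_\star$

Let $\mathcal H$ be the space of $f\in L^2(0,1;\mathbb C)$ with $\int\log(2+|\omega|)\,|\hat f(i\omega)|^2d\omega<\infty$, with the corresponding norm. Dilation and mollification show that $C_c^\infty(0,1)$ is dense in $\mathcal H$. Define
$$
\mathcal E(f)=\frac1{2\pi}\int\log|\omega|\,|\hat f(i\omega)|^2d\omega,\qquad 
\log\ell_\star=\inf_{f\in\mathcal H,\ \|f\|=1}\mathcal E(f),
$$
and put $Q(f)=\mathcal E(f)-\|f\|^2\log\ell_\star\ge0$. The form $2\mathcal E$ is that of the logarithmic Laplacian.

**Fact 1** (Chen and Weth [11, Thm. 1.4]). *There is a positive $f_1\in\mathcal H$ with $\|f_1\|=1$ such that $Q(f)=0$ exactly when $f$ is a multiple of $f_1$.*

The complex case follows from the real one, since $Q(f)=Q(\operatorname{Re}f)+Q(\operatorname{Im}f)$. The computations in [12, Prop. 1.3] give $\ell_\star\approx2\times0.7090=1.418$. No proof below uses this numerical value.

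**Fact 2.** *(a) If a real $p\in L^2(0,\infty)$ vanishes on $(0,1)$, then $\int p^c(\omega)|\hat f(i\omega)|^2d\omega=0$ for all $f\in L^2(0,1)$.*

*(b) If $G$ is holomorphic and $O(e^{-\operatorname{Re}s})$ on a right half-plane, and $f\in C_c^\infty(0,1)$, then the inverse Laplace transform of $G\hat f$ vanishes for $t<1$.*

Part (a) is Parseval's identity, because the autocorrelation of $f$ is supported in $[-1,1]$. For (b), the inversion integral on the line $\operatorname{Re}s=\sigma$ is $O(e^{\sigma(t-1)})$, and we let $\sigma\to\infty$.

**Proposition 3.** *With $\gamma$ denoting Euler's constant, $1.12<2e^{-\gamma}\le\ell_\star\le e^{1-\gamma}<1.53$.*

*Proof.* The cosine integral formula reads
$$
\log|\omega|=-\gamma+\int_0^1\frac{1-\cos\omega t}{t}\,dt-\int_1^\infty\frac{\cos\omega t}t\,dt.
$$
By Fact 2(a), for $\|f\|=1$,
$$
\mathcal E(f)+\gamma=\frac12\int_0^1\|f(\cdot+t)-f\|^2_{L^2(\mathbb R)}\frac{dt}t .
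$$
For $f=1$, the right side equals $1$. In general, the squared norm is at least $\int_0^t|f|^2+\int_{1-t}^1|f|^2$. The right side is therefore at least $-\frac12\int_0^1|f(z)|^2\log(z(1-z))\,dz\ge\log2$. ∎

The solution rests on one observation. The injection cannot act before time $1$. Consequently, for a stable isotropic design, the average of $\log|i\omega+k(i\omega)|$ against $|\hat f|^2/2\pi$ equals $\mathcal E(f)$, whatever the gains. Section III shows that these averages are the only obstruction. Section IV extends the obstruction to arbitrary matrix gains.

## III. Sufficient Conditions for Observer Existence

For real $p\in L^2(0,\infty)$ vanishing on $(0,1)$, put $U_p(\omega)=\log|\omega|+p^c(\omega)$. By Fact 2(a),
$$
\frac1{2\pi}\int U_p(\omega)|\hat f(i\omega)|^2d\omega=\mathcal E(f),\qquad f\in\mathcal H.\tag{6}
$$

Let $e_0(t)=(1-e^{-t})/t$, so that $\hat e_0(s)=\log(1+1/s)$. Let $\mathcal P$ be the set of smooth real $p$ on $[0,\infty)$ that vanish on $[0,1]$ and for which $g=p-e_0$ satisfies
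$$
\beta(p):=1+\sum_{j=0}^2\int_0^\infty(1+t)|g^{(j)}(t)|\,dt<\infty .
$$
For $p\in\mathcal P$, the function $U_p(\omega)=\log|1+i\omega|+\operatorname{Re}\hat g(i\omega)$ is continuous and even, and it tends to $+\infty$. Set $S(p)=\sup_\omega\operatorname{Re}\hat g(i\omega)\ge0$. We also fix a smooth cutoff $\vartheta$, with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Proposition 4.** *Let $p\in\mathcal P$ satisfy $\inf U_p>\log\ell$. Then there are real $k_j$ and delays $1=\tau_1<\dots<\tau_m$ such that*
$$
\inf_{\overline{\mathbb C}_+}\Big|s+\sum_jk_je^{-s\tau_j}\Big|>\ell,\qquad\sum_j|k_j|\le c\,\beta(p)^2e^{S(p)},
$$
*where $c$ is an absolute constant.*

*Proof.* Write $\beta=\beta(p)$ and $S=S(p)$, and define
$$
D(s)=(s+1)e^{\hat g(s)}=s\,e^{\hat p(s)}.
$$
The function $1/D$ is holomorphic on $\mathbb C_+$, continuous on $\overline{\mathbb C}_+$, and vanishes at infinity. Since $\log|D(i\omega)|=U_p(\omega)$, the maximum principle gives $\inf_{\overline{\mathbb C}_+}|D|>\ell$.

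Let $g_1=g'+g$ and $g_2=g_1'+g_1$. Since $g=-e_0$ on $[0,1]$,
$$
(s+1)\hat g=-1+\hat g_1,\qquad(s+1)\hat g_1=-\tfrac12+\hat g_2 .
$$
Thus $\hat g$, $\hat g_1$ and their $s$-derivatives are bounded by $c\beta/|s+1|$ on $\overline{\mathbb C}_+$. Also $\operatorname{Re}\hat g\le S$ there, and
$$
D(s)-s=(s+1)(e^{\hat g}-1-\hat g)+\hat g_1 .
$$
This function and its derivative are therefore bounded by $c\beta^2e^S/|s+1|$. By the Paley–Wiener theorem, $D(s)-s=\hat w(s)$ for a real function $w$ with
$$
\|w\|_{L^1}\le\|(1+t)w\|\le c\beta^2e^S.
$$
Moreover, $p'$ is integrable and vanishes on $[0,1]$, so $s\hat p(s)=O(e^{-\operatorname{Re}s})$. Hence $\hat w=s(e^{\hat p}-1)=O(e^{-\operatorname{Re}s})$ for $\operatorname{Re}s\ge1$. Fact 2(b) shows that $w=0$ on $(0,1)$.

Finally, take $\tau_j=1+(j-1)/\sqrt m$ and $k_j=\int_{\tau_j}^{\tau_j+1/\sqrt m}w$, so that $\sum_j|k_j|\le\|w\|_{L^1}$. As $m\to\infty$, the sum $\sum_jk_je^{-s\tau_j}$ converges to $\hat w(s)$ uniformly on compact subsets of $\overline{\mathbb C}_+$. For large $m$, this gives the required lower bound on $|s|\le\|w\|_{L^1}+\ell+1$. For larger $|s|$, it follows from the triangle inequality. ∎

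The next proof adapts the duality argument behind Krein's extension theorem for positive definite functions [14]. It uses the following form of Akhiezer's factorization theorem [15, Thm. 7.5.1], combined with the Paley–Wiener theorem. A nonnegative integrable function whose Fourier transform vanishes outside $[-1,1]$ equals $|\hat f(i\omega)|^2$ for some $f\in L^2(0,1;\mathbb C)$.

**Proposition 5.** *If $\ell<\ell_\star$, then some $p\in\mathcal P$ satisfies $\inf U_p>\log\ell$.*

*Proof.* Let $p_*=(1-\vartheta)e_0\in\mathcal P$ and $q=U_{p_*}-\log\ell$. As $h$ ranges over the real functions in $C_c^\infty(1,\infty)$, the functions $(q+h^c)/(1+|q|)$ form an affine subset of $C(\mathbb R\cup\{\infty\})$. Each takes the value $1$ at infinity. If one of them is strictly positive, then $p=p_*+h$ proves the claim.

Otherwise, separate this affine set from the open cone of strictly positive functions. We obtain a nonzero finite positive measure $\mu$ on $\mathbb R\cup\{\infty\}$ with
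$$
\mu(\{\infty\})+\int\frac{q+h^c}{1+|q|}\,d\mu\le0\qquad\text{for all }h .
$$
In particular, $\mu(\mathbb R)>0$. Let $\nu$ be the even part of the measure $d\mu/(1+|q|)$ on $\mathbb R$. Since $h$ ranges over a linear space,
$$
\nu\neq0,\qquad\int(1+|q|)\,d\nu<\infty,\qquad\int q\,d\nu\le0,\qquad\int h^c\,d\nu=0\ \text{ for all }h .
$$
The last relation says that the continuous Fourier transform of $\nu$ vanishes for $|t|\ge1$. So $\nu$ has a density, and the factorization theorem gives $d\nu=|\hat f(i\omega)|^2d\omega/2\pi$ with $0\ne f\in L^2(0,1)$. The second relation gives $f\in\mathcal H$. By (6),
$$
0\ge\int q\,d\nu=\mathcal E(f)-\|f\|^2\log\ell\ge\|f\|^2\log(\ell_\star/\ell)>0,
$$
a contradiction. ∎

**Theorem 1.** *For each $\ell<\ell_\star$ there are $1=\tau_1<\dots<\tau_m$ and $k_1,\dots,k_m\in\mathbb R$ such that, for every $n$, the isotropic design*
$$
\Lambda=\operatorname{diag}(\tau_1^{-1}I_n,\dots,\tau_m^{-1}I_n),\quad C=[I_n\ \cdots\ I_n]^{\mathsf T},\quad M=I_{mn},\quad L=[k_1I_n\ \cdots\ k_mI_n]
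$$
*converges for every $\ell$-Lipschitz $F$ on $\mathbb R^n$.*

*Proof.* Take the delays and gains provided by Propositions 5 and 4. Then $N(s)=(s+\sum_jk_je^{-s\tau_j})I_n$, and Proposition 1 applies. ∎

## IV. Necessary Conditions for Observer Existence

If (5) held for complex $\Delta$, it would give $|\det N|>\ell^n$. Real perturbations give no positive lower bound on $|\det N|$, as the scalar $N=i\epsilon$ shows. We recover a bound by averaging over real perturbations of rank one. The first step below is a construction familiar from the theory of the real stability radius [16].

Let $a,b$ be uniform on the unit sphere of $\mathbb R^n$ and let $\phi$ be uniform on $[0,2\pi]$, all independent. Put
$$
\boldsymbol\Delta=\ell\cos\phi\;ab^{\mathsf T}.
$$

**Proposition 6.** *Let $N\in\mathbb C^{n\times n}$ be such that $N-\Delta$ is invertible for every real $\Delta$ with $|\Delta|\le\ell$. Then $\sigma_{n-1}(N)>\ell$ if $n\ge2$. For every $n\ge1$,*
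$$
\mathbb E\log|\det(N-\boldsymbol\Delta)|\ge n\log\ell-\log(8n).
$$

*Proof.* Suppose $\sigma_{n-1}(N)\le\ell$. Then $|Nv|\le\ell|v|$ on a complex subspace of dimension two. The complex quadratic form $(Nv)^{\mathsf T}Nv-\ell^2v^{\mathsf T}v$ has a zero $v\ne0$ in this subspace. The identity $2|\operatorname{Re}u|^2=|u|^2+\operatorname{Re}(u^{\mathsf T}u)$ gives
$$
|\operatorname{Re}(\zeta Nv)|\le\ell\,|\operatorname{Re}(\zeta v)|\qquad\text{for all }\zeta\in\mathbb C .
$$
Therefore $\operatorname{Re}(\zeta v)\mapsto\operatorname{Re}(\zeta Nv)$ is a well-defined real linear map of norm at most $\ell$. Extend it by zero on the orthogonal complement of its domain. The resulting $\Delta$ satisfies $\Delta v=Nv$, a contradiction.

It follows that the adjugate $W$ of $N$ satisfies $|W|=\sigma_1\cdots\sigma_{n-1}\ge\ell^{n-1}$. This is also true for $n=1$. We have
$$
\det(N-\boldsymbol\Delta)=\det N-\ell\cos\phi\;b^{\mathsf T}Wa .
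$$
Apply Jensen's formula to the polynomial $\zeta\det N-\frac\ell2(\zeta^2+1)\,b^{\mathsf T}Wa$. It shows that the average of $\log|\det(N-\boldsymbol\Delta)|$ over $\phi$ is at least $\log(\ell|b^{\mathsf T}Wa|/2)$.

For any nonzero complex matrix $V$ with $n$ columns, $|Va|^2=a^{\mathsf T}\operatorname{Re}(V^*V)a$. The real matrix $\operatorname{Re}(V^*V)$ is positive semidefinite, with trace at least $|V|^2$. Diagonalizing it and using the concavity of the logarithm, we obtain
$$
\mathbb E\log|Va|\ge\log|V|+\mathbb E\log|a_1| .
$$
Using this first for $b$ and then for $a$ gives $\mathbb E\log|b^{\mathsf T}Wa|\ge\log|W|+\mathbb E\log a_1^2$. With $\psi$ the digamma function,
$$
\mathbb E\log a_1^2=\psi(\tfrac12)-\psi(\tfrac n2)\ge-\gamma-2\log2-\log\tfrac n2\ge-\log(4n).
$$
Combining these bounds proves the claim. ∎

**Proposition 7.** *Consider an $\ell$-admissible design. Put $\theta=0$ if it is isotropic and $n\ge2$, and $\theta=\frac1n\log(8n)$ otherwise. Let $\delta=\log(\ell_\star/\ell)+\theta$. There are functions $u\ge0$ on $\mathbb R$ and $h\ge0$ on $(0,\infty)$, with $u(\omega)\to\infty$ as $|\omega|\to\infty$, such that*
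$$
\frac1{2\pi}\int u(\omega)|\hat f(i\omega)|^2d\omega=Q(f)+\delta\|f\|^2-\operatorname{Re}\int_0^1(h*f)\bar f\,dt,\qquad f\in\mathcal H.\tag{7}
$$
*In the first case, $h=0$ and $u(\omega)=\log(|i\omega+k(i\omega)|/\ell)$.*

*Proof.* In the first case, replace $\boldsymbol\Delta$ by $0$ throughout. By (5), we may define
$$
\Phi(s)=\frac1n\,\mathbb E\log\det(N(s)-\boldsymbol\Delta),\qquad s\in\mathbb C_+,
$$
using the branches that are real for large real $s$. They are jointly continuous in $(s,\boldsymbol\Delta)$, and $\boldsymbol\Delta$ ranges over a compact set. So $\Phi$ is holomorphic. Proposition 6 gives
$$
\log\ell-\theta\le\operatorname{Re}\Phi(s)\le\log(|s|+c).\tag{8}
$$
In the first case, the lower bound comes from $|s+k(s)|=\sigma_{n-1}(N(s))>\ell$.

By (8) and the Herglotz representation, $\Phi$ has polynomial growth on each half-plane $\operatorname{Re}s\ge\sigma>0$. By Fatou's theorem, $\operatorname{Re}\Phi-\log\ell+\theta$ has boundary values $u\ge0$ almost everywhere. Since $K$ is bounded, $u(\omega)=\log|\omega|+O(1)$ at infinity.

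Put $\xi=\operatorname{tr}\boldsymbol\Delta$, so that $\det(sI-\boldsymbol\Delta)=s^n(1-\xi/s)$. Since $|K(s)|\le ce^{-\operatorname{Re}s}$, for large $\operatorname{Re}s$ we have
$$
\Phi(s)=\log s-\hat h(s)+O(e^{-\operatorname{Re}s}),\qquad h(t)=\frac{\mathbb E\,e^{\xi t}-1}{nt}.
$$
Here $h\ge0$ because $\mathbb E\xi=0$, and $h$ is bounded on $(0,1)$.

Let $f\in C_c^\infty(0,1)$. The inverse transform of $(\Phi-\log s)\hat f$ may be computed on any line $\operatorname{Re}s=\sigma>0$. By Fact 2(b), it equals $-h*f$ on $(0,1)$. Parseval's identity therefore gives
$$
\frac1{2\pi}\int\big(\Phi(s)-\log s\big)|\hat f(s)|^2\Big|_{s=\sigma+i\omega}d\omega=-\int_0^1e^{-2\sigma t}(h*f)\bar f\,dt .
$$
Take real parts and let $\sigma\to0$, using (8) for dominated convergence. This proves (7) for $f\in C_c^\infty(0,1)$. Both sides are continuous on $\mathcal H$, so density completes the proof. ∎

**Theorem 2.** *Let $F=F_{n,\ell}$.*

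*(a) If $\ell\ge\ell_\star(8n)^{1/n}$, then for every design the zero error is unstable at some equilibrium of the plant.*

*(b) If $n\ge2$ and $\ell\ge\ell_\star$, the same holds for every isotropic design.*

*Consequently,*
$$
\ell_\star\le\ell_n\le\ell_\star(8n)^{1/n},\qquad\inf_n\ell_n=\lim_{n\to\infty}\ell_n=\ell_\star .
$$

*Proof.* Suppose a design is $\ell$-admissible, and take $f=f_1$ in (7). The left side is positive, because $u\ge0$ tends to infinity and $\hat f_1$ is a nonzero entire function. The right side is at most $\delta$, because $Q(f_1)=0$ and $f_1,h\ge0$. Thus $\delta>0$, that is, $\ell<\ell_\star e^\theta$. Proposition 2 now gives (a) and (b). Theorem 1 gives $\ell_n\ge\ell_\star$. ∎

**Remark 1.** The scalar argument uses only that $k$ is holomorphic, $|k(s)|\le ce^{-\operatorname{Re}s}$, and $|s+k(s)|\ge\ell$ on $\mathbb C_+$. Together with Section III, it evaluates a strong stabilization problem:
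$$
\inf_{G\in H^\infty}\big\|(s+e^{-s}G(s))^{-1}\big\|_{H^\infty}=1/\ell_\star .
$$
If unstable stabilizing controllers are allowed, the classical theory [10] gives the norm $2/\pi$ of integration on $L^2(0,1)$. By Proposition 3, that value is strictly smaller.

## V. The Cost of Approaching the Limit

We use the following inequality.

**Fact 3** (Turán–Nazarov [17]). *There is an absolute constant $c$ with the following property. Let $P(\omega)=\sum_{j=1}^mk_je^{-i\omega\tau_j}$ with real $\tau_j$, and let $E$ be a subset of positive measure of a bounded interval $J$. Then $\sup_J|P|\le(c|J|/|E|)^{m-1}\sup_E|P|$.*

**Theorem 3.** *There are absolute constants $c_1,c_2,\delta_0>0$ such that the following holds for $n\ge2$, $0<\delta\le\delta_0$ and $\ell=\ell_\star e^{-\delta}$.*

*(a) Every isotropic design that converges for $F_{n,\ell}$ has total gain at least $\exp(c_1\delta^{-1/2})$, and has at least $c_1\delta^{-1/2}$ distinct speeds.*

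*(b) The design in Theorem 1 can be chosen with total gain at most $\exp\big(c_2\delta^{-1/2}\log(1/\delta)\big)$.*

*Proof of (a).* The function $\hat f_1$ is entire of exponential type and square integrable on $i\mathbb R$. It is therefore not a pure exponential, and Hadamard's theorem gives a zero $s_0$. The function
$$
f_2(t)=\int_0^te^{s_0(t-r)}f_1(r)\,dr
$$
belongs to $H_0^1(0,1)$, and $\hat f_2=\hat f_1/(s-s_0)$. It is not a multiple of $f_1$, so $Q(f_2)>0$.

We locate $s_0$ by reflecting it, as is classically done for extremal eigenvectors of Toeplitz matrices. The transform of $f_1+2(\operatorname{Re}s_0)f_2$ is $\hat f_1(s)(s+\bar s_0)/(s-s_0)$, which has the same modulus as $\hat f_1$ on $i\mathbb R$. Fact 1 then forces $s_0=i\omega_0$ with $\omega_0$ real.

The design is $\ell$-admissible by Proposition 2, so (7) holds with $h=0$. Let $J=[\omega_0-1,\omega_0+1]$. For $0<\epsilon\le1$, subtract $\epsilon^2$ times (7) for $f_2$ from (7) for $f_1$. This gives
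$$
\delta-\epsilon^2Q(f_2)\ge\frac1{2\pi}\int u\,|\hat f_2(i\omega)|^2\big((\omega-\omega_0)^2-\epsilon^2\big)d\omega\ge-\epsilon^3\|f_2\|^2\max_Ju .
$$
The last step uses $u\ge0$ and $|\hat f_2(i\omega)|\le\|f_2\|$. Choosing $\epsilon^2=2\delta/Q(f_2)$, we get $\max_Ju\ge c\delta^{-1/2}$. Hence, for small $\delta$,
$$
\sum_j|k_j|\ge\max_{\omega\in J}|k(i\omega)|\ge\exp(c\delta^{-1/2}).\tag{9}
$$

Next fix a closed subinterval $J'\subset J$ on which $\hat f_1(i\omega)\ne0$. By (7) for $f_1$, we have $\int_{J'}u\le c\delta$. For small $\delta$, it follows that $u\le1$ on a set $E\subset J'$ with $|E|\ge|J'|/2$. On $E$, $|k(i\omega)|$ is bounded by an absolute constant. Fact 3 and (9) now give $m\ge c\delta^{-1/2}$. ∎

*Proof of (b).* We smooth the function given by Proposition 5, first by dilations and then by translations in frequency. Take $p_0\in\mathcal P$ with $U_{p_0}\ge\log\ell_\star-\delta/4$. Apply (6) to $f(t)=e^{i\nu t}$ on $(0,1)$, with $\nu\in\mathbb R$. Then $\mathcal E(f)\le c\log(2+|\nu|)$, and $|\hat f(i\omega)|\ge1/2$ for $|\omega-\nu|\le1$. Since $U_{p_0}$ is bounded below, we obtain
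$$
\int_{\nu-1}^{\nu+1}\big(|U_{p_0}|+|p_0^c|\big)\,d\omega\le c\log(2+|\nu|),\tag{10}
$$
with $c$ independent of $\delta$.

*Dilations.* Let $\alpha$ be a fixed smooth, compactly supported probability density, rescaled to have support in $[1,1+\delta/4]$. Put
$$
p_1(t)=\int p_0(t/r)\,\alpha(r)\frac{dr}r=\int_0^\infty p_0(z)\,\alpha(t/z)\frac{dz}z .
$$
Then $p_1$ is smooth and vanishes on $[0,1]$, and
$$
U_{p_1}(\omega)=\int\big(U_{p_0}(r\omega)-\log r\big)\alpha(r)\,dr\ge\log\ell_\star-\delta/2 .
$$
This formula also shows that $U_{p_1}$ satisfies the bound (10).

For $1\le t\le1/\delta$ and $j\le2$, consider the function $z\mapsto\partial_t^j[\alpha(t/z)/z]$. It is supported in $[t/2,t]$, and its derivatives up to order two are bounded by $\delta^{-c}$. Its cosine transform is thus bounded by $\delta^{-c}/(1+\omega^2)$. Parseval's identity and (10) yield
$$
|p_1^{(j)}(t)|\le\delta^{-c},\qquad t\le1/\delta,\quad j\le2.\tag{11}
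$$

*Translations.* Let $\varphi\in C_c^\infty(-1,1)$ be the autocorrelation of a fixed real bump function, normalized by $\varphi(0)=1$. Then $\varphi(t)=\int\cos(\nu t)\,\varrho(\nu)\,d\nu$ for an even Schwartz probability density $\varrho$. For $R\ge2$, define
$$
p(t)=\varphi(t/R)\,p_1(t)+(1-\vartheta(t))\,\frac{1-\varphi(t/R)}t .
$$
This function vanishes on $[0,1]$ and equals $1/t$ for $t\ge R$, so $p\in\mathcal P$.

The cosine transform of $(1-\cos\nu t)/t$ is $\frac12\log|1-\nu^2/\omega^2|$. Hence that of $(1-\varphi(t/R))/t$ is $\int\log|\omega-\nu/R|\,\varrho(\nu)\,d\nu-\log|\omega|$. The part removed by $\vartheta$ has $L^1$ norm $O(R^{-2})$, because $\varphi'(0)=0$. Therefore, uniformly in $\omega$,
$$
U_p(\omega)=\int U_{p_1}(\omega-\nu/R)\,\varrho(\nu)\,d\nu+O(R^{-2}).\tag{12}
$$
Take $R=c\delta^{-1/2}$, with $c$ so large that the error is at most $\delta/4$. Then $U_p\ge\log\ell+\delta/4$.

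For small $\delta$ we have $R\le1/\delta$, so (11) gives $\beta(p)\le\delta^{-c}$. With $g=p-e_0$, equations (10) and (12) give
$$
\operatorname{Re}\hat g(i\omega)\le U_p(\omega)\le cR\log(2+|\omega|).
$$
We use this for $|\omega|\le\beta(p)$, and the bound $|\hat g(i\omega)|\le c\beta(p)/|\omega|$ elsewhere. Thus $S(p)\le c\delta^{-1/2}\log(1/\delta)$, and Proposition 4 concludes the proof. ∎

## VI. Example

Take $A=0$ and $B=Z=I$ in [1], so that $F=\Psi$ is an arbitrary $\ell$-Lipschitz map. We compare Theorem 1 with the design conditions of [1] and with single-speed designs.

*The matrix inequalities.* The conditions of [1, Thm. 1] involve a positive diagonal $P_1$, matrices $P_2,P_3$, and scalars $\mu>0$, $\iota\ge0$. The first condition gives $P_3\succ e^\mu P_2P_1^{-1}P_2^{\mathsf T}$. Evaluate the second on the vector $(w,0,\eta,\ell\eta)$ with $\eta\ne0$. The terms containing $L$ and $\iota$ disappear. With $v=P_2^{\mathsf T}\eta$, what remains is
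$$
-\mu e^{-\mu}w^{\mathsf T}\Lambda P_1w+2\ell\,w^{\mathsf T}v+2\ell\,\eta^{\mathsf T}P_3\eta+2v^{\mathsf T}\Lambda C\eta+(C\eta)^{\mathsf T}\Lambda P_1C\eta<0 .
$$
Maximize over $w$, complete the square in $C\eta$, and use the first condition. This gives
$$
\sum_i\frac{v_i^2}{(P_1)_{ii}}\Big(\frac{e^\mu\ell^2\tau_i}\mu+2\ell e^\mu-\frac1{\tau_i}\Big)<0 .
$$
Some bracket must be negative. Since $\tau_i\ge1$,
$$
1>(1+\mu)(\ell^2/\mu+2\ell)\ge\ell^2+2\ell+(2\ell)^{3/2},
$$
which forces $\ell<0.27$, whatever the channels and sensors.

*One speed.* If $\Lambda=I$, then $\det(N(s)-\ell I)=\prod_j(s-\ell+d_je^{-s})$, where the $d_j$ are the eigenvalues of $LMC$. Each factor vanishes at $s=\ell+W_0(-d_je^{-\ell})$. The principal Lambert branch satisfies $\operatorname{Re}W_0\ge-1$ [18]. So no single-speed design is $\ell$-admissible for $\ell>1$, which is the classical limit for one delayed gain.

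Now let $\ell=1.1$ and $F=F_{n,\ell}$. The inequalities of [1] are infeasible for all $\Lambda,C,M$, and every single-speed observer (2) is unstable at some equilibrium. Nevertheless, Proposition 3 and Theorem 1 show that (2) converges globally and exponentially once finitely many slower channels are added and the gain is suitably chosen.

## VII. Conclusion

We showed that the dimension-free Lipschitz limit of the observer in [1] is $\ell\tau=\ell_\star$, a constant determined by the logarithmic Laplacian. For unstructured nonlinearities, it exceeds the range of the matrix inequalities in [1] by a factor that is provably above four and numerically above five. For isotropic designs with $n\ge2$, the limit is exact and not attained, and approaching it requires rapidly growing gains and an unbounded number of speeds.

For arbitrary designs in a fixed dimension, we have only located $\ell_n$ between $\ell_\star$ and $\ell_\star(8n)^{1/n}$. Its exact value remains open, as does the least number of speeds needed to come within $\delta$ of the limit.

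## References

[1] F. Ferrante and A. Cristofaro. Observer design for systems of conservation laws with Lipschitz nonlinear boundary dynamics. *Proc. American Control Conference*, 2020. arXiv:2101.06719.

[2] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Springer, 2016.

[3] F. Castillo, E. Witrant, C. Prieur, and L. Dugard. Boundary observers for linear and quasi-linear hyperbolic systems with application to flow control. *Automatica*, 49(11):3180–3188, 2013.

[4] A. Cristofaro and F. Ferrante. Unknown input observer design for a class of semilinear hyperbolic systems with dynamic boundary conditions. arXiv:2211.16859, 2022.

[5] A. Germani, C. Manes, and P. Pepe. A new approach to state observation of nonlinear systems with delayed output. *IEEE Trans. Automatic Control*, 47(1):96–101, 2002.

[6] T. Ahmed-Ali, F. Giri, M. Krstic, and M. Kahelras. PDE based observer design for nonlinear systems with large output delay. *Systems & Control Letters*, 113:1–8, 2018.

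[7] H. Trinh, P. T. Nam, and T. N. Nguyen. Time-delay compensators for linear systems with delayed output measurements. arXiv:2604.17434, 2026.

[8] C. Ganesh and J. B. Pearson. Design of optimal control systems with stable feedback. *Proc. American Control Conference*, pages 1969–1973, 1986.

[9] S. Gumussoy and H. Özbay. Sensitivity minimization by strongly stabilizing controllers for a class of unstable time-delay systems. *IEEE Trans. Automatic Control*, 54, 2009. arXiv:2003.01631.

[10] C. Foias, A. Tannenbaum, and G. Zames. Weighted sensitivity minimization for delay systems. *IEEE Trans. Automatic Control*, 31(8):763–766, 1986.

[11] H. Chen and T. Weth. The Dirichlet problem for the logarithmic Laplacian. *Comm. Partial Differential Equations*, 44(11):1100–1139, 2019.

[12] V. Hernández-Santamaría, S. Jarohs, A. Saldaña, and L. Sinsch. FEM for 1D-problems involving the logarithmic Laplacian: error estimates and numerical implementation. arXiv:2311.13079.

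[13] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[14] M. G. Krein. Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Dokl. Akad. Nauk SSSR*, 26:17–22, 1940.

[15] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[16] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle. A formula for computation of the real stability radius. *Automatica*, 31(6):879–890, 1995.

[17] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5(4):663–717, 1994.

[18] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth. On the Lambert W function. *Adv. Comput. Math.*, 5:329–359, 1996.
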